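# Limits of Implicit Regularization for Dimension-Free Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped gradient descent on $\mathbf w=\mathbf u\odot\mathbf u-\mathbf v\odot\mathbf v$ is known to estimate a strong $k$-sparse signal at a rate free of the dimension $d$ when the restricted isometry constant is $\delta=\tilde O(1/\sqrt k)$. We study how far this condition can be relaxed under Gaussian noise. Let the smallest nonzero entry have size $s\sigma\sqrt{\log d/n}$, with $s\ge1$. For $d$ polynomial in $n$, $k$ at most a small power of $n$, and $k\delta^{Cs}\ge1$, we construct designs on which every iterate has squared error $\gtrsim\delta^{Cs}k\sigma^2\log d/n$. This covers all initializations and constant step sizes allowed by the known theorem, and all separable mirror flows. Hence no constant $\delta$ suffices at constant $s$. Conversely, for $\delta$ below and $s$ above absolute constants, gradient flow from a small initialization has error $\lesssim(k+\lfloor k\delta^{cs}\rfloor\log d)\sigma^2/n$. In this regime, the strength needed for the oracle rate is therefore of order $1+\log(k\wedge\log d)/\log(1/\delta)$. At $\delta=2/3$, even with a restricted eigenvalue condition, we show that it rises to at least order $\sqrt{\log d}$ for every flow with a convex link.

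## 1 Introduction

Sparse linear regression asks for an estimate of a $k$-sparse vector $\mathbf w^\star\in\mathbb R^d$ from $n$ observations $\mathbf y=\mathbf X\mathbf w^\star+\xi$. When $k$ is much smaller than $d$, the minimax squared error is of order $k\sigma^2\log d/n$. The logarithm is the price of locating the support. Least squares on the true support has the *oracle rate* $k\sigma^2/n$.

In statistics, it is known that this price can be avoided once the nonzero entries exceed a constant multiple of $\sigma\sqrt{\log d/n}$. Multi-stage convex relaxation [2] and a variant of iterative hard thresholding [3] achieve this under the restricted isometry property (RIP) with a small constant $\delta$.

In optimization, Vaškevičius, Kanade and Rebeschini [1] found that such adaptivity can arise without a penalty or a threshold. For strong signals, early-stopped gradient descent on a quadratic parametrization has error $O(k\sigma^2\log k/n)$. This is its main statistical advantage over the lasso. Their theorem requires $\delta=\tilde O(1/\sqrt k)$, which costs order $k^2\log(d/k)$ samples for random designs. We ask how much of this requirement is necessary.

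### 1.1 Our Contributions

We give three results for Gaussian noise. The lower bounds take $d$ polynomial in $n$, and $k$ between a constant and a small power of $n$.

First, the dimension-free guarantee of [1] does not extend to any constant $\delta>0$, whichever constant is used in the signal condition. On a design built from a tree, the whole optimization path pays the full factor $\log d$ (Theorem 1). The same design defeats every separable mirror flow.

Second, we prove an upper bound for gradient flow with small $\delta$ and large $s$ (Theorem 2). It matches Theorem 1 up to the oracle term and constants, including the one in the exponent. In particular, any fixed negative power of $k$ or of $\log d$ can replace $1/\sqrt k$ for the flow.

Third, a different obstruction appears at $\delta=2/3$, even under a restricted eigenvalue condition. Every flow with a convex link then needs entries of size at least order $\sigma\log d/\sqrt n$. For the flow associated with [1], a sufficiently small initialization costs the full factor $\log d$ even for much stronger signals (Theorem 3).

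### 1.2 Related Work

**Sparse Recovery.** The closest precedent is Osher et al. [4]. They prove sign consistency of the inverse scale space flow under the irrepresentable condition, with an extra factor $\log k$ in the signal requirement. Our tree design satisfies their design condition, and shows that a factor of this kind is intrinsic to the methods studied here. Zhang, Wainwright and Jordan [5] prove lower bounds for coordinate-separable penalties. Those concern prediction on ill-conditioned designs, whereas our designs are well conditioned on sparse vectors.

**Implicit Regularization/Bias.** Guarantees related to [1] appear in [6] under a vanishing RIP constant, and in [7] for deeper parametrizations under incoherence. The mirror flow description of the dynamics is standard [8, 9]. Risk bounds for early-stopped mirror descent are given in [9, 10]. The path from vanishing initialization is studied in [11, 12], and recovery from a pretrained initialization in [13]. Berthier [12] also considers Gram matrices with non-positive off-diagonal entries, a class that contains our tree. We are not aware of an earlier lower bound on the signal strength these methods need under the RIP, beyond the information-theoretic one.

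Our upper bound combines the usual Lyapunov function for convex gradient flows with a dual certificate. This follows the use of source conditions in [14].

## 2 Model and Algorithms

Throughout, $\xi\sim N(0,\sigma^2\mathbf I_n)$ and $S$ is the support of $\mathbf w^\star$. We write $w^\star_{\min}$ and $w^\star_{\max}$ for the smallest and largest of the $|w^\star_i|$, $i\in S$. The *strength* of the signal is
$$s=\frac{w^\star_{\min}\sqrt n}{\sigma\sqrt{\log d}}.$$
The constants $c,C>0$ may differ between statements.

**Definition 1.** The design satisfies the $(k,\delta)$-RIP if $\big|\|\mathbf X\mathbf h\|_2^2/n-\|\mathbf h\|_2^2\big|\le\delta\|\mathbf h\|_2^2$ for all $k$-sparse $\mathbf h$. It satisfies the restricted eigenvalue condition if
$$\|\mathbf h\|_2\le\frac{3\|\mathbf X\mathbf h\|_2}{\sqrt n}+\frac{\|\mathbf h\|_1}{10\sqrt k}\qquad\text{for all }\mathbf h\in\mathbb R^d.\tag{RE}$$

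Let $\mathbf r(\mathbf w)=\mathbf X^\top(\mathbf y-\mathbf X\mathbf w)/n$. We consider two kinds of method.

**Gradient descent** (Algorithm 1 of [1]). Set $\mathbf u_0=\mathbf v_0=\alpha\mathbf 1$ and $\mathbf w_t=\mathbf u_t\odot\mathbf u_t-\mathbf v_t\odot\mathbf v_t$, where
$$\mathbf u_{t+1}=\mathbf u_t\odot(\mathbf 1+4\eta\,\mathbf r(\mathbf w_t)),\qquad \mathbf v_{t+1}=\mathbf v_t\odot(\mathbf 1-4\eta\,\mathbf r(\mathbf w_t)).$$
A run is *admissible* if $0<\alpha\le\sqrt{w^\star_{\min}}/2$ and $0<\eta\le1/(20w^\star_{\max})$. This includes all choices allowed in Theorem 1 of [1].

**Separable flows.** A *link* is an odd, increasing, locally Lipschitz bijection $f$ from a symmetric open interval onto $\mathbb R$. It defines the flow
$$\dot{\mathbf p}_t=\mathbf r(\mathbf w_t),\qquad\mathbf w_t=f(\mathbf p_t),\qquad\mathbf p_0=\mathbf 0,$$
with $f$ applied coordinate-wise. We call the link *convex* if it is convex on the positive half of its domain.

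As $\eta\to0$, gradient descent becomes, after rescaling time, the *Hadamard flow* with $f=2\alpha^2\sinh$. For this flow we put
$$\varepsilon=2\alpha^2\sqrt n/\sigma,\qquad L=\log(1/\varepsilon).$$
The parametrization of depth $D\ge3$ gives $f(p)=\alpha^D[(1-p)^{-D/(D-2)}-(1+p)^{-D/(D-2)}]$. All these links are convex.

## 3 Main Results

In Theorems 1 and 3 we fix $b\ge1$, let the constants depend on $b$, and assume
$$n\ge C,\qquad n\le d\le n^b,\qquad k\le n^c.\tag{1}$$
The last restriction costs little, since for larger $k$ the rates $k\log k$ and $k\log d$ have the same order.

**Theorem 1 (Lower Bound).** *Assume (1). Let $\delta\in(0,1/2]$ and $s\ge1$ satisfy $k\delta^{Cs}\ge1$. There are a design with the $(k+1,\delta)$-RIP and a signal of strength $s$ with $k$ equal nonzero entries such that, with probability at least $1-n^{-c}$,*
$$\inf_t\|\mathbf w_t-\mathbf w^\star\|_2^2\ge c\,\delta^{Cs}\,\frac{k\sigma^2\log d}{n}$$
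*holds simultaneously for all admissible runs of gradient descent and all separable flows.*

Because the bound is simultaneous, it applies even when the link, initialization, step size and stopping time are chosen with knowledge of $\mathbf w^\star$ and $\xi$. For fixed $\delta$ and $s$, it rules out the rate $k\sigma^2\log k/n$ whenever $k$ is large and $\log k=o(\log d)$.

The next result shows that this dependence on $\delta$ and $s$ has the correct form.

**Theorem 2 (Upper Bound).** *There are absolute constants $\delta_0,c,C>0$ with the following property. Suppose that the design has the $(k+1,\delta)$-RIP with $\delta\le\delta_0$, that $s\ge C$, and that $\varepsilon\le(d\sqrt n\,w^\star_{\max}/\sigma)^{-C}$. Stop the Hadamard flow at $T=L\sqrt n/(80\sigma\sqrt{\log d})$. With probability at least $1-e^{-k}-3d^{-3}$,*
$$\|\mathbf w_T-\mathbf w^\star\|_2^2\le\frac{C\sigma^2}{n}\Big(k+\lfloor k\delta^{cs}\rfloor\log d\Big).$$

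**Corollary 1 (Phase Transition).** *Let $\delta\le\delta_0$ and*
$$s^\star=1+\frac{\log(k\wedge\log d)}{\log(1/\delta)}.$$
*If $s\ge Cs^\star$, the flow of Theorem 2 attains the oracle rate on every design with the $(k+1,\delta)$-RIP. If (1) holds and $1\le s\le cs^\star$, there is such a design on which every method in Theorem 1 has error at least $ck\sigma^2\sqrt{\log d}/n$. The probabilities are those of the two theorems.*

*Proof.* In the first case, the power of $\delta$ in Theorem 2 is below $1/(k\wedge\log d)$. In the second, the power in Theorem 1 is at least $(k\wedge\log d)^{-1/2}$. ∎

For example, $\delta=\delta_0\wedge(\log d)^{-\gamma}$ suffices at strength $s\ge C/\gamma$, for $\gamma\in(0,1]$. Gaussian designs meet this condition with order $k(\log d)^{1+2\gamma}$ samples.

The final theorem shows that $\delta_0$ cannot be raised to $2/3$, even if (RE) is added.

**Theorem 3 (Restricted Eigenvalues).** *Assume (1) and $k\ge20$. In each case below there are a design satisfying (RE) and the $(k+1,2/3)$-RIP, and a signal of strength $s$ with $k$ equal nonzero entries, for which the bound holds with probability at least $0.99$.*

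*(a) For any convex link and $1\le s\le c\sqrt{\log d}$, with the design allowed to depend on the link,*
$$\inf_t\|\mathbf w_t-\mathbf w^\star\|_2^2\ge\frac{ck\sigma^2}{n}\cdot\frac{\log d}{s^2}.$$

*(b) For the Hadamard flow and $1\le s\le n^c\wedge(cL/\sqrt{\log d})$, with a design that does not depend on $\alpha$,*
$$\inf_t\|\mathbf w_t-\mathbf w^\star\|_2^2\ge\frac{ck\sigma^2}{n}\Big(\log d\wedge\frac{L^2}{s^2\log d}\Big).$$

## 4 Proof Sketch

**A travelling front.** For Theorem 1, we place the support on a tree and take the Gram matrix $\mathbf I-\mathbf Q$, where $\mathbf Q$ is the random walk. A large branching number makes $\|\mathbf Q\|$ small. Yet constants are harmonic at interior vertices, so at first only the leaves feel the signal. The fit must travel towards the root one level at a time. It covers $O(s)$ levels before pure noise coordinates enter the model.

**A deterministic support.** For Theorem 2, we show that only $O(k)$ coordinates are non-negligible at any time. Since $\mathbf p_t$ is a Lipschitz function of the noise, these coordinates lie, with high probability, in a deterministic set of size $O(k)$. This removes $\log d$ from the noise term. The remaining error contracts by a factor $O(\delta)$ in each of order $s$ rounds.

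**Decoys.** For Theorem 3, many false coordinates share one correlation with the support and rise together. A link that suppresses noise must be steep somewhere. There it amplifies the decoys whose noise is favourable. These decoys keep their mass, which biases the true coordinates.

## 5 Further Improvements

The exponents in Theorems 1 and 2 agree only up to constants, which we have not optimized. Theorems 2 and 3 concern continuous time, and none of our results covers the coordinate-wise doubling scheme of [1]. We do not prove an upper bound matching Theorem 3. It would also be interesting to locate the value of $\delta$ at which the required strength stops being $O(\log\log d)$.

## Appendix A Preliminaries

We drop boldface. Both classes of methods are invariant under a change of units, so we take $\sigma^2=n$. With $A=X/\sqrt n$, $G=A^\top A$ and $g=\xi/\sqrt n\sim N(0,I)$,
$$r(w)=G(w^\star-w)+z,\qquad z=A^\top g\sim N(0,G).$$

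The $(900k,1/2)$-RIP implies (RE). To see this, split $h$ into blocks $h_0,h_1,\dots$ of size $900k$ in decreasing order of magnitude. Then $\sum_{i\ge1}\|h_i\|_2\le\|h\|_1/(30\sqrt k)$ and $\|h_0\|_2\le\sqrt2\|Ah\|_2+\sqrt3\sum_{i\ge1}\|h_i\|_2$.

**Completing a design.** Let $G_0$ be positive definite of size at most $n/2$. Let $\delta\le1/2$ and $d\ge n\ge C\delta^{-2}k\log d$. By [15], there is a matrix with $\lfloor n/2\rfloor$ rows and $d$ columns that has the $(900k,\delta)$-RIP. Place the required number of its columns and $G_0^{1/2}$ on disjoint rows. This gives a design with $G=\operatorname{diag}(G_0,G_1)$.

Its RIP constant is the larger of those of the two blocks. By Minkowski's inequality, it satisfies (RE) if $G_0\succeq I/9$. The dynamics decouple across blocks, so it suffices to bound the error on the coordinates of $G_0$ from below.

## Appendix B Proof of Theorem 1

Put $\nu=s\sqrt{\log d}$ and $\Gamma=\sqrt{\log n}/40\le\nu/40$.

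### B.1 The design

Let $\Delta=\lceil4/\delta^2\rceil\le\delta^{-5}$. Take the tallest complete $\Delta$-ary tree with at most $k$ vertices. Leaves have height $0$ and the root has height $R$, so $2\Delta^{R+1}>k$. Add isolated vertices to obtain a set $S$ of size $k$, and put $w^\star=\nu1_S$.

Let $Q$ be the adjacency matrix, with a loop at the root, divided by $\Delta+1$. Its row sums are at most $1$, and equal $1$ at vertices of positive height. The Schur test with weights $\Delta^{\mathrm{height}/2}$ gives the classical bound
$$\|Q\|\le2\sqrt\Delta/(\Delta+1)\le\delta.$$
Complete $G_0=\operatorname{diag}(I-Q,I_{\lfloor n/4\rfloor})$ to a design. This is possible because $\delta\ge1/k$ and $k\le n^c$. We call the coordinates of the identity block *null*.

Let $\hat w=\nu1+(I-Q)^{-1}z_S$. We work on the event that:

- $\|z_S\|_\infty\le\Gamma$ and $\|\hat w-\nu1\|_\infty\le\Gamma$;
- at least $\sqrt n$ null coordinates have $z_j\in[19\Gamma,20\Gamma]$.

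The Gaussian variables in the first item have variance at most $2$, so that item fails with probability at most $4kn^{-1/6400}$. The null variables are independent, and each lies in the stated interval with probability at least $n^{-1/7}$. By Chernoff's bound, the whole event has probability at least $1-n^{-c}$.

### B.2 Properties common to all the methods

Consider a coordinate of an admissible run for which $|w|\le3\nu/2$ and $|r|\le2\nu$ have held so far. Then $x=4\eta r$ satisfies $|x|\le2/5$. Hence $u,v>0$, $uv\le\alpha^2$, and $|w|\le u^2+v^2\le|w|+2\alpha^2\le2\nu$. The next increment of $w$ is
$$2x(u^2+v^2)+x^2w=\vartheta r,\qquad0\le\vartheta\le2.4\cdot4\eta\cdot2\nu<1.$$
So the next iterate lies between $w$ and $w+r$.

On $S$ we have $w+r=\hat w-Q(\hat w-w)$. If $w_S$ lies in the box $\prod_i[\hat w_i-2\nu,\hat w_i]$, then so does $w_S+r_S$. The box contains the origin. It is invariant for gradient descent by induction, and for flows because the vector field never points outwards. In particular, $|r_i|\le2\nu$ on $S$ at all times. Likewise, a null coordinate with $z_j\in[19\Gamma,20\Gamma]$ is nondecreasing and stays in $[0,z_j]$.

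For gradient descent, put $f=2\alpha^2\sinh$, assign time $4\eta i$ to iterate $i$, and hold $r$ constant between iterates. For all the methods, on the coordinates just considered,
$$|f^{-1}(w_j(t))|\le3\int_0^t|r_j|,\qquad f^{-1}(w_j(t))\ge\int_0^tr_j\quad\text{if }r_j\ge0\text{ on }[0,t).\tag{2}$$
This is immediate for flows. For gradient descent, the first bound follows from $w=2uv\sinh\log(u/v)$ and $|\log\frac{1+x}{1-x}|\le3|x|$. The second follows from $w\ge u^2-\alpha^4/u^2=f(2\log(u/\alpha))$ and $2\log(1+x)\ge x$.

### B.3 The speed of the front

Let $P=f^{-1}(\Gamma)$ and $T=P/(18\Gamma)$.

Each of the $\sqrt n$ selected null coordinates has $r_j\ge18\Gamma$ until it reaches $\Gamma$. By (2), it is at least $\Gamma$ at all times $t\ge T$. The error at those times is at least $\sqrt n\,\Gamma^2\ge ck\log d$.

For earlier times, let $\tau_\ell$ be the first time at which $3\int_0^t|r_i|=P$ for some vertex of height at least $\ell$. Before $\tau_\ell$, all such vertices have $|w_i|<\Gamma$.

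A vertex of height at least $\ell+1$ satisfies $((I-Q)1)_i=0$, and its neighbours have height at least $\ell$. Before $\tau_\ell$ it therefore has
$$|r_i|=|z_i-w_i+(Qw)_i|\le3\Gamma.$$
If $\tau_\ell\le T$, this gives $3\int_0^{\tau_\ell}|r_i|\le P/2$. Since $|r_i|\le2\nu$ always, we obtain $\tau_{\ell+1}-\tau_\ell\ge P/(12\nu)$.

Consequently $\tau_\ell>T$ for $\ell=\lceil\nu/\Gamma\rceil\le41s\sqrt b$. Choose $C$ so that $2\Delta^{\ell+1}\le\delta^{-Cs}$. Then $R\ge\ell$, and the number of vertices at height $\ell$ is $\Delta^{R-\ell}\ge k\delta^{Cs}$. Up to time $T$, each contributes at least $(\nu-\Gamma)^2\ge\frac12\log d$ to the error. ∎

## Appendix C Proof of Theorem 2

Here $\lesssim$ hides absolute constants, and $\delta_0$ is chosen last. Put
$$f=\varepsilon\sinh,\quad\lambda=4\sqrt{\log d},\quad T=\frac{L}{20\lambda},\quad h=w-w^\star,\quad H=\|h\|_2^2.$$
The loss $\|g-Ah\|_2^2$ is nonincreasing, so $\dot p$ is bounded and the flow exists for all time.

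An index set of size at most $20000k$ splits into at most $40000$ blocks of size at most $(k+1)/2$. The corresponding principal submatrix of $G-I$ thus has norm at most $40000\delta\le1/2$. In particular (RE) holds, and it gives
$$\|x_S\|_1\le4\sqrt k\|Ax\|_2+\|x_{S^c}\|_1/9\qquad\text{for all }x.\tag{3}$$

### C.1 The path is approximately sparse

Assume $\|z\|_\infty\le\lambda$, which fails with probability at most $2d^{-3}$. Let $p^\star=f^{-1}(w^\star)$, so that $\|p^\star\|_\infty\le2L$. By (3),
$$\langle p^\star,x\rangle\le8L\sqrt k\|Ax\|_2+\tfrac L4\|x_{S^c}\|_1.$$
By duality, there is $q$ with $\|q\|_2\le8L\sqrt k$ such that $A^\top q$ equals $p^\star$ on $S$ and is bounded by $L/4$ in absolute value elsewhere.

Define $\rho_t=-\int_0^tAh$, so that $p=A^\top\rho+tz$. Let
$$D=\sum_jD_j,\qquad D_j=\int_{p^\star_j}^{p_j}(f(x)-w_j^\star)\,dx\ge0.$$
Then $\dot D=\langle z,h\rangle-\|Ah\|_2^2$. Also $D_j\le h_j(p_j-p_j^\star)$ for all $j$, and $D_j\le|w_j|$ for $j\notin S$.

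For $E=\frac12\|\rho-q\|_2^2+tD$ and $t\le T$, these facts and (3) give
$$\begin{aligned}\dot E&\le-\sum_{j\notin S}|w_j|\big(|p_j|-\tfrac L4-1\big)+2t\lambda\|h\|_1-t\|Ah\|_2^2\\&\le-\sum_{j\notin S}|w_j|\big(|p_j|-\tfrac L2\big)+16t\lambda^2k\\&\le dL\sqrt\varepsilon+16t\lambda^2k.\end{aligned}$$
The last step uses $|w_j|\le\sqrt\varepsilon$ when $|p_j|<L/2$. As $E(0)\le32kL^2$, we obtain $E\le33kL^2$. Hence
$$\|\rho_t\|_2\le17L\sqrt k,\qquad D(t)\le33kL^2/t.\tag{4}$$

Let $J(t)=S\cup\{j:|p_j|\ge L/4\}$ and $J'(t)=S\cup\{j:|p_j|\ge L/2\}$. If $|p_j|\ge L/4$, then $|(A^\top\rho)_j|\ge L/5$. Any $m\le20000k$ such indices satisfy $mL^2/25\le\frac32\|\rho\|_2^2$, so $|J(t)|\le12000k$.

Outside $J'(t)$, the vector $h$ has $\ell_1$ norm at most $d\sqrt\varepsilon\le1/d$. With $e=(G-I)h$ and $Z=\|z_{J'(t)}\|_2$, it follows that
$$\begin{gathered}\|Ah\|_2^2+1\asymp H+1,\qquad\|h\|_1\lesssim\sqrt{kH}+1,\\\|e_S\|_2^2\lesssim\delta^2(H+1),\qquad|\langle z,h\rangle|\lesssim Z\sqrt H+1.\end{gathered}\tag{5}$$

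The excess loss $\|Ah\|_2^2-2\langle z,h\rangle$ is nonincreasing and is at most $-2\dot D$. At a time $t'>t$ it is therefore at most $2D(t)/(t'-t)$. By (5),
$$H(t')\lesssim\frac{D(t)}{t'-t}+Z(t')^2+1\qquad(t<t'\le T).\tag{6}$$
Taking $t=t'/2$ and using (4) and $Z^2\lesssim k\lambda^2$ gives
$$H(t')\lesssim kL^2/t'^2.\tag{7}$$

This proves the theorem for bounded $d$, so assume that $d$ is large. We take $c=10^{-5}$ and $s\ge10^6$. The rest of the proof uses only $w^\star_{\min}\ge\nu:=s\sqrt{\log d}$. We may therefore decrease $s$ until
$$s\le10^6k\wedge(\log d)^{1/4},$$
since at either cap the claimed bound is already $O(k)$. Put $\tau=32L/\nu$, so that $T/\tau=s/2560$.

### C.2 The noise does not choose the support

On $[\tau,T]$, (5) and (7) give $\|\dot p\|_\infty\lesssim\sqrt k\,\nu$. Choose a deterministic grid of $O(s\sqrt k)$ points in this interval, fine enough that each $p_j$ changes by at most $L/8$ between any time and the nearest grid point.

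For every $g$, the vector $\hat\rho=\rho+tg$ solves
$$\dot{\hat\rho}=Aw^\star+g-Af(A^\top\hat\rho).$$
Since $f$ is increasing, two solutions satisfy $\frac12\frac{d}{dt}\|\hat\rho-\hat\rho'\|_2^2\le\langle\hat\rho-\hat\rho',g-g'\rangle$. Thus $\hat\rho_t$ is $t$-Lipschitz in $g$, and $p_j(t)$ is $\sqrt2\,T$-Lipschitz for $t\le T$. Gaussian concentration gives
$$\mathbb P\big(|p_j(t)-\mathbb Ep_j(t)|>L/16\big)\le2d^{-6}.$$

Let $\Omega$ be the event that $\|z\|_\infty\le\lambda$ and that none of these deviations occurs at a grid point. Then $\mathbb P(\Omega)\ge1-3d^{-3}$.

Fix one realization $g^0\in\Omega$. For any $g\in\Omega$ and $t\in[\tau,T]$, with nearest grid point $t^0$, we have $\|p(t;g)-p(t^0;g^0)\|_\infty\le L/4$. Therefore
$$J'(t;g)\subseteq J(t^0;g^0).$$
The right side ranges over $O(k^{3/2})$ deterministic sets of size at most $12000k$. For each such set $J$, the norm $\|z_J\|_2$ has mean $O(\sqrt k)$ and is $\sqrt2$-Lipschitz in $g$. Outside a further event of probability $e^{-k}$, we conclude that
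$$Z(t)^2\lesssim k\qquad\text{for all }t\in[\tau,T].\tag{8}$$

### C.3 Contraction

By changing the signs of columns, assume $w_i^\star>0$ on $S$. Let $U(t)=\{i\in S:w_i<w_i^\star/2\}$.

For $i\in S\setminus U$ we have $D_i\le|h_i|$. When $w_i\ge w_i^\star$, this follows from $f\le f'$. Otherwise it follows from $|p_i-p_i^\star|\le\log2$. On $[\tau,T]$, (7) and the bound on $\varepsilon$ imply $\|p\|_\infty\le2L$. Hence
$$D\le\|h\|_1+4L\sqrt{|U|H}.\tag{9}$$

For $i\in U$ we have $\dot p_i\ge\nu/2-\lambda-|e_i|\ge\nu/4-2e_i^2/\nu$. So $V_i=(f^{-1}(w_i^\star/2)-p_i)_+$ satisfies $V_i\le4L$ and, almost everywhere,
$$\dot V_i\le-\tfrac\nu4\,1\{i\in U\}+2e_i^2/\nu.$$

Suppose that $[a,a+2\tau]\subseteq[\tau,T]$. The time that $i$ spends in $U$ during $[a+\tau,a+2\tau]$ is at most
$$16\nu^{-2}\int_a^{a+2\tau}e_i^2.$$
Indeed, if $V_i$ vanishes somewhere in $[a,a+\tau]$, we integrate from that point. Otherwise, integrating over $[a,a+\tau]$ and using $4L=\nu\tau/8$ shows that the displayed quantity is at least $\tau$.

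Let $H_\ell=1+\sup\{H(t):(3\ell+1)\tau\le t\le T\}$. This sequence is nonincreasing, and $H_0\lesssim k\nu^2\le k(\log d)^{3/2}$.

Suppose $(3\ell+4)\tau\le T$ and take $a=(3\ell+1)\tau$. Summing over $i$ and using (5), we find $t\in[a+\tau,a+2\tau]$ with $|U(t)|\lesssim\delta^2H_\ell/\nu^2$. In particular, $U(t)$ is empty if $H_\ell<\nu^2$. Combining (6), (8) and (9) yields
$$H_{\ell+1}\lesssim k+\sqrt{kH_\ell}/\tau+\delta H_\ell\,1\{H_\ell\ge\nu^2\}.$$
Now $\sqrt{kH_\ell}/\tau\le k+H_\ell/\tau^2$, and $\tau^{-2}\le(\log d)^{-1/2}$ because $L\ge\log d$. For large $d$ and small $\delta_0$, it follows that
$$H_{\ell+1}\le\max\Big\{Ck,\ (\log d)^{-3/8}H_\ell,\ \sqrt\delta\,H_\ell\,1\{H_\ell\ge\nu^2\}\Big\}.$$

At least $s/10^4+4$ steps of this recursion fit before time $T$. If the first term is the maximum at some step, or the second at four steps, then $H(T)\lesssim k$. Otherwise the third term is the maximum at least $s/10^4+1$ times. At the start of the last such step,
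$$\nu^2\le H_\ell\le\delta^{s/20000}H_0\le k\delta^{cs}\log d,$$
where a small $\delta_0$ absorbs the factor $O(s^2)$. Thus $k\delta^{cs}\ge1$ and $H(T)\le2\lfloor k\delta^{cs}\rfloor\log d$. ∎

## Appendix D Proof of Theorem 3

### D.1 The design

Let $a=10^{-6}$ and $n^a\le N\le n^{2a}$. For orthonormal vectors $e_0,e_1,\dots$, let $\Sigma$ be the Gram matrix of the $k$ true columns $e_i$, $i\in S$, and the $N$ *decoys*
$$e_j+\frac{5}{4k}\sum_{i\in S}e_i+\sqrt{\frac7{16k}}\,e_0.$$
Complete $G_0=\frac8{15}\operatorname{diag}(\Sigma,I_{\lfloor n/4\rfloor})$ to a design. The identity block again consists of null coordinates.

For a vector $h$, let $m$ be the sum of its decoy entries divided by $k$. Then
$$h^\top\Sigma h=\sum_{i\in S}\big[(h_i+\tfrac54m)^2+\tfrac7{16}m^2\big]+\sum_{\text{decoys}}h_j^2\ge\tfrac7{32}\|h\|_2^2.$$
Thus $G_0\succeq I/9$, and (RE) holds.

On $xk$ true coordinates and $yk$ decoys, the nonzero eigenvalues of $\Sigma-I$ solve $\lambda^2-2y\lambda-\frac{25}{16}xy=0$. When $x+y=1$, this polynomial is non-positive at $0$, is non-negative at $2$, and equals $(\frac{25}{72}-\frac54y)^2$ at $-\frac{25}{72}$. By homogeneity, its roots lie in $(x+y)[-\frac{25}{72},2]$. Since $(k+1)/k\le1.05$, the $(k+1,2/3)$-RIP follows.

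We now measure $w$ in units of $\sqrt{15/8}$, and rescale $p$ and time so that $f(1)=1$. The signal is $\nu1_S$ with $\nu=s\sqrt{\frac8{15}\log d}$. Write $m=\frac1k\sum_{\text{decoys}}w_j$, and use bars for averages over $S$. With independent standard Gaussians $g$, the true coordinates $i$ and the decoys $j$ obey
$$\dot p_i=\nu+g_i-w_i-\tfrac54m,\qquad\dot p_j=\omega+g_j-w_j,$$
where
$$\omega=\tfrac54(\nu+\bar g-\bar w)-2m+\sqrt{\tfrac{7}{16k}}\,g_0.$$
Null coordinates obey $\dot p=g-w$. Put $\Gamma=2\sqrt{\log N}$. Our assumptions give $\Gamma\le\nu/100$ and $k,\nu\le N^{1/10}$.

### D.2 A steep link produces bias

**Lemma 1.** *Let $K_0$ be a large absolute constant, $K_0\le K\le\Gamma/16$, and $\theta=K/10^4$. Suppose that $k\theta/2\le Nx_0\le k\theta$ and*
$$f^{-1}(e^{5K^2}x_0)-f^{-1}(x_0)\le K/\nu.\tag{10}$$
*Then $\inf_t\|w_t-w^\star\|_2^2\ge k\theta^2$ with probability at least $0.99$.*

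*Proof.* Gaussian tail bounds and Chernoff's bound give the following with probability at least $0.99$.

- All true and decoy coordinates have $|g|\le\Gamma$. Also $|\bar g|\le1$ and $|g_0|\le\sqrt k$.
- At least $\sqrt N$ decoys have $g_j\ge\Gamma/4$, at least $2Ne^{-5K^2}$ have $g_j\in[3K,4K]$, and at least one has $g_j<0$.
- At least $\sqrt n$ null coordinates have $g\ge5\Gamma$.

Let $P=f^{-1}(x_0)\le1$, $t_1=P/(4\Gamma)$ and $T=0.99/\nu$. After time $t_1$, the selected null coordinates are at least $x_0$, so the error is at least $\sqrt n/N^2\ge k\theta^2$. From now on, $t\le t_1$.

*Step 1: basic bounds.* For two decoys with $g_j\ge g_l$, we have $\frac d{dt}(p_j-p_l)=g_j-g_l-(w_j-w_l)$. Hence
$$0\le p_j-p_l\le2\Gamma t,\qquad\int_0^t(w_j-w_l)\le2\Gamma t.\tag{11}$$
Let $*$ denote the decoy with the largest $g_j$.

All true and decoy coordinates start with positive velocity. As long as they remain non-negative, the signs of the derivatives give
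$$m\le0.7\nu,\qquad w_i\le\nu+g_i,\qquad\omega\ge-2m-1.$$
A true coordinate near zero has positive velocity, so it cannot return to zero. For $t\le T$ we have $w_i\le1$, and hence $\omega\ge1.24\nu-2m$.

Whenever $p_*\le P$, we have $m\le\theta$ and therefore $\dot p_*>0$. If also $t\le T$, every decoy has $\dot p_j\ge1.2\nu$. So all decoys increase until $p_*$ reaches $P$, which takes time at most $0.85T$. Afterwards $p_*\ge P$, and (11) gives
$$p_j\ge P-2\Gamma t\ge P/2.\tag{12}$$
Thus no coordinate returns to zero, and these bounds hold up to $t_1$.

Before time $T$ the error is at least $k(\nu-1)^2$, so we may assume $T<t_1$. Since $km\le\sqrt N$, the ordering in (11) also shows that $w_j\le1$ for every decoy with $g_j\le\Gamma/4$.

*Step 2: a truncated mass.* Set $\Lambda=200\Gamma$ and define, for decoys,
$$q_j=p_j-\big(p_*-f^{-1}(\Lambda)\big)_+,\qquad\mu=\frac1k\sum_{g_j\ge K}\min\{f(q_j),g_j/2\}.$$
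Then $\mu\le m$, and $q_j\ge0$ by (11). Consider a time $t\ge0.9T$ at which $\mu<\theta$. We claim that
$$q_l<P\qquad\text{for all decoys with }g_l<K.\tag{13}$$
Otherwise, each decoy with $g_j\in[3K,4K]$ would have $q_j\ge q_l+(2K-1)t\ge P+K/\nu$. By (10), $f(q_j)\ge e^{5K^2}x_0$, a number that is at most $1$. Summing would give $\mu\ge2Nx_0/k\ge\theta$.

We next show that $\dot\mu\ge0$ at almost every such time. It suffices to check that $\dot q_j\ge0$ when $g_j\ge K$ and $f(q_j)\le g_j/2$.

If $w_*\le\Lambda$, then $q=p$. Decoys with $g_j\le\Gamma/4$ are not truncated in $\mu$, and the others lose a factor of at most $1600$. By (13),
$$m\le\theta+1600\mu\le1601\theta.\tag{14}$$
Hence $\omega\ge-K/2$, and almost everywhere $\dot q_j=\omega+g_j-w_j\ge0$.

If $w_*>\Lambda$, convexity gives $w_*-w_j\ge f(q_*)-f(q_j)\ge\Lambda-\Gamma/2$. Therefore $\dot q_j=g_j-g_*+w_*-w_j\ge0$.

The function $\mu$ is Lipschitz. So once $\mu\ge\theta$ at a time after $0.9T$, this persists until $t_1$.

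*Step 3: the mass reaches $\theta$.* Suppose that $\mu<\theta$ throughout $[0.9T,T]$, and take a decoy with $g_l<0$. By (11), the times in $[0,T]$ at which $w_*>\Lambda$ have measure at most $2\Gamma T/(\Lambda-1)\le T/99$.

At those times $\dot p_l\ge-\nu$. At the remaining times in $[0.9T,T]$, (14) gives $\dot p_l\ge\nu$. Hence
$$p_l(T)-p_l(0.9T)\ge0.07\nu T.$$
On the other hand, (12) gives $p_l(0.9T)\ge P-2\Gamma T$. Since $p_l\le f^{-1}(\Lambda)$, (11) and (13) give $p_l(T)\le P+2\Gamma T$. The increase is thus at most $4\Gamma T\le0.04\nu T$, a contradiction.

It follows that $m\ge\theta$ on $[T,t_1]$. As $w_i(T)\le1$, each true coordinate stays at most $\nu+g_i-\frac54\theta$ on this interval. Therefore $\bar w\le\nu-\theta$, and the error on $S$ is at least $k\theta^2$. ∎

### D.3 Choosing the number of decoys

For part (a), let $K=c_1\log n/\nu$ with $c_1=a/20$. The assumed range of $s$ ensures $K_0\le K\le\Gamma/16$. Consider the levels
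$$x^{(i)}=k\theta n^{-2a}e^{5K^2i},\qquad0\le i\le I=\Big\lfloor\frac{a\log n}{10K^2}\Big\rfloor.$$
We have $I\ge1$, and all the levels lie in $[0,1]$. So do their preimages under $f$. Two consecutive preimages are therefore within
$$\frac1I\le\frac{20K^2}{a\log n}=\frac K\nu$$
of each other. Take the lower of the two levels as $x_0$, and put $N=\lfloor k\theta/x_0\rfloor\in[n^a,n^{2a}]$. Lemma 1 applies, with $\theta^2\ge c\log d/s^2$.

For part (b), the normalized link is $f(p)=\sinh(L'p)/\sinh L'$ with $L'\ge L$. It satisfies $f(p+x)\ge e^{Lx}f(p)$ for $p,x\ge0$. Thus (10) holds at every level whenever $K\le L/(5\nu)$. Take
$$N=\lfloor n^{2a}\rfloor,\qquad K=\frac\Gamma{16}\wedge\frac L{5\nu},\qquad x_0=\frac{k\theta}{N}.$$
The assumption on $s$ gives $K\ge K_0$, and Lemma 1 yields the stated bound. ∎
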